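# On self-tuned false discovery rate thresholding for classification under sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the classification of $m$ items from their $p$-values when the class "1" is rare and has an unknown nonincreasing density. Neuvial and Roquain showed that false discovery rate (FDR) thresholding at a preset level approaches the Bayes risk at a logarithmic rate in Subbotin models. We study the level that minimizes an empirical risk, which gives the support line procedure. We prove a nonasymptotic oracle inequality with an explicit bound, together with a lower bound at each individual distribution that applies to all classification rules. No smoothness or margin condition is needed. With no tuning, the procedure attains the local minimax excess risk up to an absolute constant at every distribution whose proportion of "1" labels is below a constant times $m^{-1/3}$. A variant that uses a lower bound on the Bayes power does so over the whole sparse range. In Subbotin models with sparsity $m^{-\beta}$, $0<\beta<1$, the logarithmic rate becomes polynomial. We also find the exact limit of the excess risk for preset levels, which proves the conjecture of Neuvial and Roquain that their rate cannot be improved with such levels.

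## 1. Introduction

### 1.1. Background

The Benjamini–Hochberg procedure [2] can be used as a classifier. Bogdan et al. [3] proved that it asymptotically attains the Bayes risk in sparse Gaussian scale mixtures. Neuvial and Roquain [11] gave an oracle inequality for a general decreasing alternative density. In Subbotin models they deduced a relative excess risk of order $(\log m)^{-\gamma}$, for some $\gamma\in(0,1]$. They conjectured that this rate is minimal for FDR thresholding, and asked whether another rule converges faster. Later work on the sparse problem includes the first-order minimax results of Abraham, Castillo and Roquain [1] and the Bayes optimality of a step-down procedure [7].

The work closest to ours is that of Soloff, Xiang and Fithian [12], who introduced the support line procedure. They showed that its excess risk is of order $m^{-2/3}$ for a fixed smooth mixture. Finite sample bounds of order $m^{-1/2}$ also hold; see Wadekar and Soloff [14]. The first result does not cover a vanishing proportion of signals, and the second exceeds the Bayes risk itself when that proportion is below $m^{-1/2}$.

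The procedure studied here is that of [12]. Our contribution is its analysis at every sparse distribution, with matching lower bounds. The benchmark is the two-point local minimax risk of Cai and Low [5]; see also [4, 15]. Related results are Cator's local optimality of the monotone least squares estimator at a point [6], and the cube-root lower bounds of Merkl and Mohammadi [10] for thresholds learned from labeled data.

### 1.2. Initial setting

Let $(p_i,H_i)$, $1\le i\le m+1$, be i.i.d., with $\mathbb P(H_i=1)=\pi_1=1-\pi_0\in(0,1)$. Given $H_i=0$, $p_i$ is uniform on $(0,1)$. Given $H_i=1$, it has a nonincreasing density $f$ with c.d.f. $F$. We call $P=(\pi_1,f)$ a *distribution* and $\tau=\pi_0/\pi_1$ its sparsity parameter.

Only $p_1,\dots,p_m$ are used to build a rule. Its *transductive* risk is the expected proportion of errors on $H_1,\dots,H_m$. Its *inductive* risk is the probability of an error on $H_{m+1}$ once $p_{m+1}$ is revealed. We write $R_P$ for either risk, and every result below holds for both.

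The main examples come from the Subbotin density $d(x)\propto e^{-|x|^\zeta/\zeta}$, with upper tail function $\overline D$:

- location: $F(t)=\overline D(\overline D^{-1}(t)-\mu)$, with $\mu>0$, $\zeta>1$ and $\gamma=1-1/\zeta$;
- scale: $F(t)=2\overline D(\overline D^{-1}(t/2)/\sigma)$, with $\sigma>1$, $\zeta\ge1$ and $\gamma=1$.

### 1.3. Thresholding procedures

A threshold $\hat t$ gives label 1 to the $p$-values in $[0,\hat t]$. Let $\widehat G$ be the empirical c.d.f. of $p_1,\dots,p_m$. The FDR threshold of [11] is
$$\hat t^{\rm FDR}(\alpha)=\hat t^{\rm BH}(\alpha)\vee(\alpha/m),\qquad \hat t^{\rm BH}(\alpha)=\max\{t:\widehat G(t)\ge t/\alpha\}.$$
The following rule depends on a proxy $\lambda\le1$ for $\pi_0$. The default is $\lambda=1$.

**Algorithm 1.1** (support line procedure [12]).

1. Order the $p$-values as $0=p_{(0)}\le p_{(1)}\le\dots\le p_{(m)}$.
2. Let $\hat k$ be the largest maximizer of $k/m-2\lambda p_{(k)}$ over $0\le k\le m$.
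3. Use the threshold $\hat t_\lambda=p_{(\hat k)}$.

Thus $\hat t_\lambda$ is the largest maximizer of $\widehat G(t)-2\lambda t$ when $\lambda>0$, and it is nonincreasing in $\lambda$.

This is FDR thresholding at a data-driven level. Indeed, let $\lambda>0$, $\hat k\ge1$ and $\hat\alpha=mp_{(\hat k)}/\hat k$. Then $1/\hat\alpha\ge2\lambda$, so for $t>\hat t_\lambda$,
$$\widehat G(t)<\widehat G(\hat t_\lambda)+2\lambda(t-\hat t_\lambda)\le t/\hat\alpha .$$
Hence $\hat t_\lambda=\hat t^{\rm BH}(\hat\alpha)$.

### 1.4. Aim and scope of the paper

Let $R_P^B$ be the Bayes risk and $\mathcal E_P(\hat h)=R_P(\hat h)-R^B_P$ the excess risk of a rule $\hat h$. The *local minimax excess risk* at $P$ is
$$L(P,\Delta)=\sup_{P':\,|\pi_1'-\pi_1|\le\Delta}\ \inf_{\hat h}\ \max\{\mathcal E_P(\hat h),\mathcal E_{P'}(\hat h)\}.$$
The infimum is over all rules, thresholding or not, and these rules may use the knowledge of $P$ and $P'$. We look for two kinds of results:

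(i) inequalities $\mathcal E_P(\hat t)\le K\,L(P,\Delta)$, valid for one rule at all $P$ simultaneously;

(ii) explicit rates for the relative excess risk $\mathcal E_P(\hat t)/R_P^B$.

Throughout, $K$ is a positive absolute constant that may change from line to line. We do not optimize it.

### 1.5. Overview of the paper

Section 2 defines the quantity that governs the excess risk. Section 3 states the upper and lower bounds for a general density. Section 4 treats Subbotin models and compares data-driven with preset levels. Section 5 discusses the results, and Section 6 contains the proofs.

## 2. General setting

### 2.1. The Bayes threshold and the excess risk

We assume from now on that
$$m\ge100\quad\text{and}\quad\pi_1\le1/20.\tag{S}$$
Let $g=\pi_0+\pi_1f$ be the density of the $p$-values and $G$ its c.d.f. Put
$$\phi=\pi_1f-\pi_0=g-2\pi_0 .$$
The Bayes threshold is $t^B=\sup\{t:\phi(t)>0\}$, with $\sup\emptyset=0$. Its power is $C=F(t^B)$, and $R_P^B\ge\pi_1(1-C)$. Since $tf(t)\le F(t)\le1$,
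$$t^B\le C/\tau\le 1/19,\qquad \mathrm{Leb}\{|\phi|\le1/2\}\le3\pi_1,\qquad |\phi|\le1\ \text{ on }(t^B,1).\tag{1}$$

Let $\hat h(x)$ be the label given to an item whose $p$-value is $x$. It depends on $n$ other $p$-values, where $n=m$ for the inductive risk and $n=m-1$ for the transductive risk. The error probability for this item is $\pi_1-\int\phi(x)\mathbb P(\hat h(x)=1)\,dx$. Therefore
$$\mathcal E_P(\hat h)=\int_0^1|\phi(x)|\,\mathbb P\big(\hat h(x)\ne\mathbf 1\{x\le t^B\}\big)\,dx,\tag{2}$$
averaged over the $m$ items in the transductive case. Write $\mathcal E_P^+$ and $\mathcal E_P^-$ for the contributions of $x>t^B$ and $x\le t^B$.

**Lemma 2.1.** *If two thresholds satisfy $\mathbb P(\hat t>\hat t')\le\varepsilon$, then $\mathcal E_P^+(\hat t)\le\mathcal E_P^+(\hat t')+\varepsilon$ and $\mathcal E_P^-(\hat t')\le\mathcal E_P^-(\hat t)+\varepsilon$.*

*Proof.* We have $\mathcal E^+_P(\hat t)=\mathbb E\,\nu((t^B,\hat t])$ and $\mathcal E^-_P(\hat t)=\mathbb E\,\nu((\hat t,t^B])$. Here $\nu=|\phi|\,dx$ for the inductive risk, and $\nu$ puts mass $|\phi(p_i)|/(mg(p_i))$ at each $p_i$ for the transductive risk. As $|\phi|\le g$, the total mass is at most 1. ∎

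### 2.2. A local modulus

Let $\xi(x)=\inf\{y:\mathrm{Leb}\{|\phi|\le y\}\ge x\}$, $0<x<1$, be the nondecreasing rearrangement of $|\phi|$. It is left-continuous.

**Definition 2.2.** For $\eta\in[0,1/2]$, let
$$v=\sup\{x:\xi(x)\le\eta\vee(mx)^{-1/2}\},\qquad a=\eta\vee(mv)^{-1/2},$$
$$w=\sup\{x>0:\xi(v+x)\le(mx)^{-1/2}\}.$$
The *local modulus* of $P$ is
$$\omega_P(\eta)=\int_0^v\xi(x)\,dx+aw.$$
We write $a_0$ for the value of $a$ when $\eta=0$.

Here $v$ is the length of the zone around $t^B$ in which the sign of $\phi$ cannot be determined, and the integral is the cost of misclassifying this zone. The term $aw$ is the cost of leaving the zone, discounted by the probability of doing so. The parameter $\eta$ allows for an error on $\pi_0$.

## 3. Results in the general model

The first main result is an oracle inequality.

**Theorem 3.1.** *Assume (S). For all $\eta\in[0,1/2]$ and $\lambda\le1$ with $|\lambda-\pi_0|\le\eta/8$,*
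$$\mathcal E_P(\hat t_\lambda)\le K\,\omega_P(\eta).$$

The second is a lower bound at each distribution.

**Theorem 3.2.** *Assume (S) and let $\Delta_0=7\sqrt{m\pi_1\vee1}\,/m$. Then*
$$L(P,\Delta_0)\ge\omega_P(0)/K .$$

These theorems are proved in Sections 6.2 and 6.3. We make three comments.

First, together they show that $\hat t_{\pi_0}$ is locally minimax, up to an absolute constant, at every $P$ satisfying (S). The density $f$ may have jumps and flat parts, and may behave differently on the two sides of $t^B$.

Second, when $m\pi_1\ge1$, the radius $m\Delta_0$ has the order of the standard deviation of the number of "1" labels. Knowing the sparsity to this accuracy therefore does not help.

Third, Theorem 3.1 can be much sharper than the usual localization bound for empirical risk minimizers [8], which depends on the size of the set of nearly optimal thresholds. Take $f=\tau\mathbf 1_{(0,1/\tau)}$ with $\tau\le m/2$. Localization gives the order $(m\tau)^{-1/2}$, whereas $\omega_P(0)=\pi_0^{-2}\tau^{1/2}m^{-3/2}$. The gain comes from an anti-concentration step, which is what lets the two theorems match at every $P$.

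We next turn to the default rule $\hat t_1$.

**Corollary 3.3.** *Assume (S).*

*(i) If $\tau^3\ge192\,m$, then $\mathcal E_P(\hat t_1)\le K\,L(P,\Delta_0)$.*

*(ii) For every $\tau$, $\ \mathcal E_P(\hat t_1)\le K(\sqrt{\pi_1/m}+\pi_1^2+1/m)$. In particular, if $\tau\le m$ and $C<1$,*
$$\frac{\mathcal E_P(\hat t_1)}{R^B_P}\le\frac K{1-C}\Big(\sqrt{\frac\tau m}+\frac1\tau\Big).\tag{3}$$

*(iii) The bound in (ii) is minimax: for $1/m\le\bar\pi\le1/20$,*
$$\inf_{\hat h}\ \sup_{P:\,\pi_1\le\bar\pi}\mathcal E_P(\hat h)\ge\big(\sqrt{\bar\pi/m}+\bar\pi^2\big)/K .$$

Theorem 3.2 of [11] gives a relative rate equal to the level $\alpha$ plus a loss of power that depends on $F$ and $\alpha$. That loss has to be controlled model by model. Inequality (3) involves $F$ only through $C$. For $\tau=m^\beta$ and $C$ bounded away from 1, it gives the rate $m^{-(1-\beta)/2}+m^{-\beta}$ for all nonincreasing densities.

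The term $\bar\pi^2$ arises because $\pi_0$ is not identifiable. When the power is bounded below, as in [11], $\pi_1$ can be estimated within a constant factor. This suffices to remove the restriction $\tau^3\ge192\,m$, for a correspondingly larger radius.

**Theorem 3.4.** *Fix $C_-\in(0,1]$ and let*
$$\hat\lambda=1-\frac2{C_-}\sup_{t\in[0,1]}\{\widehat G(t)-t\}.$$
*There is $m_0=m_0(C_-)$ such that, for all $m\ge m_0$ and all $P$ with $C\ge C_-$ and $\pi_1\le C_-/40$,*
$$\mathcal E_P(\hat t_{\hat\lambda})\le K\,L\big(P,\ 24\pi_1/C_-+7/m\big).$$

Corollary 3.3 and Theorem 3.4 are proved in Sections 6.4 and 6.5.

## 4. Application to location and scale models

### 4.1. The Bayes risk

Fix $\zeta$ and one of the two Subbotin models. Following [11], parametrize it by $(\tau,C)$, take $\tau=m^\beta$ with $\beta\in(0,1]$ fixed, and assume
$$0<C_-\le C\le C_+<1.\tag{BP}$$
Let $k(C)=d(\overline D^{-1}(C))$ in the location model, and $k(C)=2z\,d(z)$ with $z=\overline D^{-1}(C/2)$ in the scale model. Put
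$$r_m=(\log m)^\gamma,\qquad B=k(C)(\zeta\beta)^{-\gamma}.$$
Proposition 4.1 of [11] gives, as $m\to\infty$,
$$R^B_P\sim\pi_1(1-C),\qquad t^B\sim B/(\tau r_m).\tag{4}$$
By Corollary 4.4 of [11], $\hat t^{\rm FDR}(1/r_m)$ has relative excess risk $O(1/r_m)$.

### 4.2. Polynomial rates

When $\beta=1$, the expected number of signals is bounded and there is too little data to tune the level. To include this case, let $\hat t^H=\hat t_1$ if $\max_t\{\widehat G(t)-2t\}>(\log m)^2/m$, and $\hat t^H=\hat t^{\rm FDR}(1/r_m)$ otherwise.

**Corollary 4.1.** *Assume (BP).*

*(i) If $\beta\in(0,1)$, both $\hat t_1$ and $\hat t^H$ have relative excess risk $O(\rho_m)$, where*
$$\rho_m=m^{-2(1-\beta)/3}(\log m)^{-\gamma/3}+m^{-2\beta}(\log m)^{-\gamma}.$$
*Moreover, $\liminf_m L(P,\pi_1)/(\rho_mR_P^B)>0$.*

*(ii) If $\beta=1$, then $\hat t^H$ has relative excess risk $O(1/r_m)$.*

So one rule improves the rate of [11] by a power of $m$ for every $\beta<1$ and retains it at $\beta=1$.

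### 4.3. Preset levels

The next result shows that this gain requires a data-driven level. Let $\Lambda(x)=x-1-\log x$, with $\Lambda(0)=\Lambda(\infty)=\infty$.

**Theorem 4.2.** *Fix $\beta,C\in(0,1)$. Let $\alpha_m\in(0,1)$ be deterministic, with $\alpha_mr_m\to A\in[0,\infty]$. Then*
$$r_m\,\frac{\mathcal E_P(\hat t^{\rm FDR}(\alpha_m))}{R_P^B}\longrightarrow\frac B{1-C}\,\Lambda\Big(\frac{AC}B\Big).\tag{5}$$
*Consequently, if $P_1,P_2$ have power $C$ and distinct exponents $\beta_1,\beta_2\in(0,1)$,*
$$\liminf_m\ r_m\inf_{\alpha\in(0,1)}\max_{j=1,2}\frac{\mathcal E_{P_j}(\hat t^{\rm FDR}(\alpha))}{R^B_{P_j}}>0.\tag{6}$$
*The same holds for the Bayesian FDR threshold, that is, the positive solution of $\pi_0t=\alpha G(t)$, at the levels where it is defined.*

Remark 4.5 of [11] reports that the rate $1/r_m$ is minimal for the Bayesian FDR threshold in the Laplace scale model. It conjectures the same for all Subbotin models and for the FDR threshold. Both conjectures follow from (6). The results of this section are proved in Section 6.6.

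## 5. Discussion

### 5.1. Minimaxity over a sparsity class

Let $\Theta=[\beta_-,1]\times[C_-,C_+]$ with $0<\beta_-<1$, and let $R_m^\star=\inf_{\hat t}\sup_{(\beta,C)\in\Theta}R_P(\hat t)$. Section 6.1 of [11] asks whether some rule approaches $R_m^\star$ faster than logarithmically. We have $R^\star_m\ge(1-C_+)/(1+m^{\beta_-})$, so Corollary 3.3(ii) gives
$$\sup_{\Theta}R_P(\hat t_1)=R_m^\star\big\{1+O\big(m^{-(1-\beta_-)/2}+m^{-\beta_-}\big)\big\}.$$
The answer is therefore positive in every model of Section 4.

### 5.2. Scope of the lower bounds

The competing distribution $P'$ in $L(P,\Delta)$ may have any nonincreasing density. Thus $\rho_m$ is optimal when monotonicity is all that is known about $f$. We do not claim that it is optimal for rules that use the parametric form of the alternative. Also, $\hat\alpha$ is chosen for classification, and we make no claim of FDR control at a prescribed level.

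## 6. Proofs

### 6.1. Two lemmas

**Lemma 6.1.** *Assume (S) and let $\eta\in[0,1/2]$.*

*(i) We have $1/m\le w\le v\le3\pi_1\vee(4/m)\le0.15$ and $m^{-1/2}\le a\le1$. Hence $m^{-3/2}\le\omega_P(\eta)\le2av$.*

*(ii) If $\eta<a_0$, then $\omega_P(\eta)=\omega_P(0)$. If $\eta\ge a_0$, then $a=\eta$.*

*(iii) There is an interval $I=(t_-,t_+)$ of length $v$, with $t_-\le t^B\le t_+$, such that $\phi\ge a$ on $(0,t_-)$, $|\phi|\le a$ on $I$, and $\phi\le-a$ on $(t_+,1)$. It satisfies $\int_I|\phi|=\int_0^v\xi$.*

*(iv) We have $\phi(t)\ge(mw)^{-1/2}$ for $t<t_--w$. There is $w_+\in[1/m,w]$ such that $|\phi|\le(mw_+)^{-1/2}$ on $(t_+,t_++w_+)$ and $|\phi|\ge(mw_+)^{-1/2}$ on $(t_++w_+,1)$.*

*Proof.* Monotonicity of $\xi$ gives $\xi\le a$ on $(0,v)$ and $\xi\ge a$ on $(v,1)$. Hence
$$\mathrm{Leb}\{|\phi|<a\}\le v\le\mathrm{Leb}\{|\phi|\le a\}.$$
Since $\phi$ is monotone, (iii) follows.

If $a\le1/2$, then $v\le3\pi_1$ by (1). Otherwise $a=(mv)^{-1/2}$ and $v<4/m$. By (1), $\xi\le1$ on $(0,18/19]$, so $v,w\ge1/m$. For $x<w$ we have $a\le\xi(v+x)\le(mx)^{-1/2}$, so $w\le1/(ma^2)\le v$. This proves (i).

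Let $v_0$ be the value of $v$ for $\eta=0$. Always $v\ge v_0$, which gives $a=\eta$ when $\eta\ge a_0$. On $(v_0,1)$ we have $\xi\ge a_0$, which gives $v=v_0$ when $\eta<a_0$. This proves (ii).

If $t$ is at distance $x>0$ from $I$, then $|\phi|\le|\phi(t)|$ on $I$ and between $I$ and $t$. Hence $\xi(v+x)\le|\phi(t)|$. As $\xi\ge(mw)^{-1/2}$ beyond $v+w$, the first claim of (iv) follows. Now put
$$w_+=\sup\{x>0:|\phi(t_++x)|\le(mx)^{-1/2}\}.$$
The same inequality gives $w_+\le w$, and (1) gives $w_+\ge1/m$. The last two bounds follow by monotonicity. ∎

The next lemma is a routine use of exponential martingales.

**Lemma 6.2.** *Let $N$ be a Poisson process on $[0,\ell]$ with integrable intensity $1+\psi$. Let $j\in\{-1,1\}$ and $X(u)=j(N(u)-u)$.*

*(i) If $0<a\le1$, $\ell\ge a^{-2}$ and $|\psi|\le a$, then $\mathbb P(\sup X\le z)\le12a(1+z)$ for all $z\ge0$.*

*(ii) If $j\psi\le0$, $0<b\le1$ and $|\psi(u)|\ge b$ for $u>b^{-2}$, then*
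$$V=\sup_u\Big\{X(u)+\frac12\int_0^u|\psi|\Big\}$$
*satisfies $\mathbb P(V>z)\le2e^{-bz/4}$ for all $z\ge0$.*

*Proof.* For $0<\vartheta\le1$, the process $W(u)=\exp\{\vartheta X(u)-\int_0^u\kappa\}$ is a martingale of mean one, where
$$\kappa=\vartheta j\psi+(1+\psi)(e^{j\vartheta}-1-j\vartheta),\qquad \vartheta^2/3\le e^{j\vartheta}-1-j\vartheta\le\vartheta^2 .$$

(i) We may assume $a\le1/12$. With $\vartheta=7a$ we get $\kappa\ge-7a^2+49a^2/6\ge a^2$. Let $T=\inf\{u:X(u)>z\}\wedge a^{-2}$. Then $X(T)\le z+1$, and optional stopping gives
$$e^{-\vartheta(z+1)}\le\mathbb E\,e^{-a^2T}\le1-(1-e^{-1})\,\mathbb P(T=a^{-2}).$$
Hence $\mathbb P(\sup X\le z)\le7a(z+1)/(1-e^{-1})\le12a(1+z)$.

(ii) With $\vartheta=b/4$,
$$\kappa(u)\le-\tfrac34\vartheta|\psi(u)|+\vartheta^2\le-\tfrac12\vartheta|\psi(u)|+\vartheta^2\mathbf 1\{u\le b^{-2}\}.$$
Thus $\sup W\ge e^{\vartheta V-1/16}$. The maximal inequality for nonnegative martingales concludes the proof. ∎

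### 6.2. Proof of Theorem 3.1

By Lemma 6.1, the theorem follows from the two one-sided bounds below.

**Proposition 6.3.** *Under the assumptions of Theorem 3.1,*
$$\mathcal E^+_P(\hat t_\lambda)\le\int_{t^B}^{t_+}|\phi|+Kaw_+,\qquad \mathcal E^-_P(\hat t_\lambda)\le\int_{t_-}^{t^B}|\phi|+Kaw .$$

*Proof. Step 1: reduction to near-maximizers.* Let $N(t)$ count those of the $n$ other $p$-values in (2) that lie in $[0,t]$. Put
$$M(t)=N(t)-2\lambda mt,\qquad S=\{t:M(t)\ge\max M-1\}.$$
For the inductive risk, $\hat t_\lambda$ maximizes $M$. For the transductive risk, it maximizes $M(t)+\mathbf 1\{t\ge x\}$. In both cases $\hat t_\lambda\in S$, whatever the value of $x$. Define
$$D_+=\sup_{t\in S,\,t>t_+}\int_{t_+}^t|\phi|,\qquad D_-=\sup_{t\in S,\,t<t_-}\int_t^{t_-}|\phi|.$$
By (2), it is enough to prove $\mathbb ED_+\le Kaw_+$ and $\mathbb ED_-\le Kaw$.

*Step 2: Poissonization.* We have $\lambda\ge0.8875$. Any $t\in S$ has $M(t)\ge-1$, so $t\le(m+1)/(2\lambda m)<0.6$. Also $t_+\le1/19+0.15<0.6$. We may therefore restrict $M$ to $[0,0.6]$ in the definition of $S$.

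Compare the sample restricted to $[0,0.6]$ with a Poisson process of intensity $ng$ on that interval. At a configuration of $k$ points, the likelihood ratio is
$$\frac{\mathbb P(\mathrm{Poisson}(nq)=n-k)}{\mathbb P(\mathrm{Poisson}(n)=n)},\qquad q=1-G(0.6)\ge0.38 .$$
By Stirling's formula this is at most $K$, uniformly in $n$ and $k$. Since $D_\pm\ge0$, we may assume from now on that $N$ is this Poisson process.

*Step 3: change of time.* Measure lengths in units of $1/(2\lambda m)$. The intensity becomes $1+\psi$, where
$$\psi=(\phi+2\pi_0-c)/c,\qquad c=2\lambda m/n\in[1.77,\,2.03].$$
Since $a\ge\eta\vee m^{-1/2}$ and $m\ge100$,
$$|c-2\pi_0|\le\eta/4+2/(m-1)\le a/2 .$$
So $|\psi|\le a$ on $I$, and the new length of $I$ is $2\lambda mv\ge a^{-2}$. Outside $I$, $\psi$ has the sign of $\phi$, and $|\psi|\ge|\phi|/5$.

*Step 4: bounding $D_+$.* For $t\in[t_+,0.6]$, put $u=2\lambda m(t-t_+)$ and $X(u)=M(t)-M(t_+)$. By Lemma 6.1(iv), Lemma 6.2(ii) applies with $j=1$ and $b=(mw_+)^{-1/2}/5$. The resulting variable $V\ge0$ satisfies
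$$\mathbb E[(V+1)(V+2)]\le Kmw_+ .$$

Let $Z=\max_{t_-\le t\le t_+}\{M(t)-M(t_+)\}\ge0$. It depends only on the points in $I$, so it is independent of $V$. Reading time backwards from $t_+$, Lemma 6.2(i) with $j=-1$ gives $\mathbb P(Z\le z)\le12a(1+z)$. Here and below, passing to the right-continuous version of a reversed path almost surely leaves its supremum unchanged.

If $t\in S$ and $t>t_+$, then $X(u)\ge Z-1$. By Step 3,
$$V\ge Z-1+\frac12\int_0^u|\psi|\ge Z-1+\frac m6\int_{t_+}^t|\phi| .$$
Therefore $D_+\le(6/m)(V+1)\mathbf 1\{Z\le V+1\}$. Conditioning on $V$,
$$\mathbb ED_+\le\frac{72a}m\,\mathbb E[(V+1)(V+2)]\le Kaw_+ .$$

*Step 5: bounding $D_-$.* For $t\le t_-$, put $u=2\lambda m(t_--t)$ and $X(u)=M(t)-M(t_-)$. Lemma 6.2(ii) applies with $j=-1$ and $b=(mw)^{-1/2}/5$. Lemma 6.2(i) applies with $j=1$ to $Z=\max_{t_-\le t\le t_+}\{M(t)-M(t_-)\}$. The computation of Step 4 then gives $\mathbb ED_-\le Kaw$. ∎

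### 6.3. Proof of Theorem 3.2

The lower bounds over all rules use the following version of Le Cam's two-point method.

**Lemma 6.4.** *Assume (S) and let $\theta\in[0,1/2]$. Let $\delta$ be a function such that $g+\delta$ is nonincreasing, nonconstant and at least $\pi_0-\theta$. Suppose that*
$$\int\delta^2\le\frac9{2m},\qquad \varepsilon:=\int\delta\in[-1/8,\,1/8].$$
*Put $\phi^*=\phi+\delta+2\theta$. Then there is $P'$ with $|\pi_1'-\pi_1|\le\frac87(\theta+|\varepsilon|)$ such that every rule satisfies*
$$\max\{\mathcal E_P(\hat h),\mathcal E_{P'}(\hat h)\}\ge\frac1K\int_{\{\phi\phi^*<0\}}|\phi|\wedge|\phi^*| .$$

*Proof.* Set $g'=(g+\delta)/(1+\varepsilon)$ and $\pi_0'=(\pi_0-\theta)/(1+\varepsilon)$. Then $g'-\pi_0'$ is nonnegative and nonincreasing, with integral $\pi'_1=1-\pi_0'>0$. This defines a distribution $P'$, for which
$$g'-2\pi_0'=\frac{\phi^*}{1+\varepsilon},\qquad \pi_1'-\pi_1=\frac{\pi_0\varepsilon+\theta}{1+\varepsilon}.$$
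Since $g\ge0.95$,
$$\mathrm{KL}(g',g)\le\int\frac{(g')^2}g-1=\frac{\int\delta^2/g-\varepsilon^2}{(1+\varepsilon)^2}\le\frac7m .$$
The Bretagnolle–Huber inequality [13, Lemma 2.6] states that $Q(E)+Q'(E^c)\ge\frac12e^{-\mathrm{KL}(Q',Q)}$ for any event $E$. If $\phi(x)\phi^*(x)<0$, the Bayes labels of $x$ under $P$ and $P'$ differ. As $\hat h(x)$ depends on at most $m$ $p$-values, the two probabilities appearing in (2) sum to at least $e^{-7}/2$. Integrating over $x$ gives the result. ∎

To prove Theorem 3.2, take $\eta=0$. We have $a\le\xi(v+w)\le(mw)^{-1/2}$. So there is an interval $J=(s_-,s_+)\supset I$ of length $v+w$ on which $|\phi|\le(mw)^{-1/2}$, and
$$\omega_P(0)=\int_J|\phi|\wedge a .$$
At least half of this integral comes from $(t^B,s_+)$ or from $(s_-,t^B)$. In the first case, let $\phi^*=\phi\vee(a/2)$ on $(0,s_+)$. In the second, let $\phi^*=\phi\wedge(-a/2)$ on $(s_-,1)$. Elsewhere let $\phi^*=\phi$.

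In both cases $\phi^*$ is nonincreasing, nonconstant and at least $-\pi_0$. By Lemma 6.1(iii), $\delta=\phi^*-\phi$ vanishes almost everywhere outside $J$. On $J$ we have $|\delta|\le|\phi|+a/2$. Hence
$$\int\delta^2\le\frac94\Big(a^2v+\frac{w}{mw}\Big)=\frac9{2m}.$$
By the Cauchy–Schwarz inequality and Lemma 6.1(i),
$$|\varepsilon|\le3\sqrt{v/m}\le\min\big\{1/8,\ 6\sqrt{m\pi_1\vee1}\,/m\big\}.$$
Apply Lemma 6.4 with $\theta=0$. It gives $|\pi_1'-\pi_1|\le\Delta_0$, and the integral in its conclusion is at least $\omega_P(0)/4$. ∎

### 6.4. Proof of Corollary 3.3

Theorem 3.1 applies to $\lambda=1$ with $\eta=8\pi_1\le0.4$.

(i) If $\tau^3\ge192m$, Lemma 6.1(i) gives $a_0\ge\min\{1/2,(3m\pi_1)^{-1/2}\}>8\pi_1$. Thus $\omega_P(\eta)=\omega_P(0)$, and Theorem 3.2 concludes.

(ii) By Lemma 6.1(i), $\omega_P(\eta)\le2\max\{8\pi_1v,\sqrt{v/m}\}$ with $v\le3\pi_1\vee(4/m)$. This gives the first bound. Dividing by $R_P^B\ge\pi_1(1-C)$ gives (3).

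(iii) Take $\pi_1=\bar\pi/3$ and $y\in(0,1/4]$. Let $f$ be uniform on $(0,x)$, where $x=\pi_1/(\pi_0-y)\in[\pi_1,3\pi_1/2]$. Then $\phi=-y$ on $(0,x)$. We apply Lemma 6.4 in two ways:

- with $y=(16m\bar\pi)^{-1/2}$, $\theta=0$ and $\delta=2y\mathbf 1_{(0,x)}$, so that $\int\delta^2\le1/(8m)$ and $\varepsilon\le3\pi_1/4$;
- with $y=\theta=\pi_1$ and $\delta=0$.

In both cases $\pi_1'\le\bar\pi$ and $\phi^*=y$ on $(0,x)$. The lower bound $xy/K$ is of order $\sqrt{\bar\pi/m}$ in the first case and $\bar\pi^2$ in the second. ∎

### 6.5. Proof of Theorem 3.4

Let $\Delta=24\pi_1/C_-+7/m\ge\Delta_0$. By Lemma 6.1(i) and Theorem 3.2,
$$m^{-2}\le\omega_P(0)\le KL(P,\Delta).$$
By the Dvoretzky–Kiefer–Wolfowitz–Massart inequality [9], the event $\Omega=\{\|\widehat G-G\|_\infty\le\sqrt{(\log m)/m}\}$ has probability at least $1-2m^{-2}$. By (1),
$$\tfrac{18}{19}C_-\pi_1\le\sup_t\{G(t)-t\}\le\pi_1 .$$
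Below, "large $m$" depends only on $C_-$.

*Case $\pi_1\le m^{-2/5}$.* Let $\eta=32m^{-2/5}/C_-$. For large $m$ we have $|\hat\lambda-\pi_0|\le\eta/8$ on $\Omega$, and $\eta<m^{-3/10}/2\le a_0$. On $\Omega$, $\hat t_{\hat\lambda}$ lies between the thresholds with $\lambda=1\wedge(\pi_0+\eta/8)$ and $\lambda=\pi_0-\eta/8$. Lemma 2.1, Theorem 3.1 and Lemma 6.1(ii) give $\mathcal E_P(\hat t_{\hat\lambda})\le K\omega_P(0)$.

*Case $\pi_1>m^{-2/5}$.* Let $\eta=20\pi_1/C_-\le1/2$. For large $m$, $\sqrt{(\log m)/m}\le C_-\pi_1/4$. Then $\pi_1\le1-\hat\lambda\le\eta/8$ on $\Omega$, so $\pi_0-\eta/8\le\hat\lambda\le\pi_0$. By Lemma 2.1,
$$\mathcal E_P(\hat t_{\hat\lambda})\le\mathcal E_P^-(\hat t_{\pi_0})+\mathcal E_P^+(\hat t_{\pi_0-\eta/8})+4m^{-2}.$$
The first term is at most $K\omega_P(0)$, and so is the second if $\eta<a_0$. If $\eta\ge a_0$, then $a=\eta$ and Proposition 6.3 bounds the second term by $KU$, where
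$$U=\int_{t^B}^{t_+}|\phi|+\eta w_+ .$$

It remains to show that $U\le KL(P,\Delta)$. Take $\theta=\eta$ and $\delta=(|\phi|-\eta)\mathbf 1_{(t_+,\,t_++w_+)}$. Up to its values at the endpoints of this interval, $g+\delta$ is nonincreasing by Lemma 6.1(iii). By Lemma 6.1(iv), $\int\delta^2\le1/m$ and, for large $m$,
$$0\le\varepsilon\le\sqrt{w_+/m}\le\sqrt{3\pi_1/m}\le\pi_1 .$$
On $(t^B,t_++w_+)$ we have $\phi\le0$ and $\phi^*\ge\eta$, so the integral in Lemma 6.4 is at least $U$. Finally, $|\pi_1'-\pi_1|\le\frac87(\eta+\pi_1)\le\Delta$. ∎

### 6.6. Proofs for Section 4

We first show that, under (BP) and uniformly for $y$ in compact subsets of $(0,\infty)$,
$$\phi(yt^B)=\pi_0\big(y^{-1+o(1)}-1\big).\tag{7}$$
Write $t=\overline D(s)$ in the location model and $t=2\overline D(s)$ in the scale model, and let $s^B$ correspond to $t^B$. The derivative of $-\log t$ in $s$ is $d(s)/\overline D(s)\sim s^{\zeta-1}$. So for $t=yt^B$ we have $s\to\infty$ and $s-s^B=O(1)$. The derivative of $\log f(t)$ in $s$ is
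$$s^{\zeta-1}-\operatorname{sign}(s-\mu)|s-\mu|^{\zeta-1}\ \ \text{(location)},\qquad s^{\zeta-1}(1-\sigma^{-\zeta})\ \ \text{(scale)}.$$
In the location model, $s^B-\mu=\overline D^{-1}(C)$ is bounded and $\zeta>1$. In the scale model, $\sigma=s^B/\overline D^{-1}(C/2)\to\infty$. In both, the derivative of $\log f$ with respect to $\log t$ therefore tends to $-1$ uniformly. Integrating from $t^B$, where $f=\tau$, gives (7).

**Proof of Corollary 4.1.** Let $\beta<1$. By (7), $|\phi(t)|\asymp|t-t^B|/t^B$ on $[t^B/2,2t^B]$. By monotonicity, $\xi(x)\asymp x/t^B$ for $x\le t^B$. By (4), $mt^B\to\infty$. So for $\eta\in\{0,8\pi_1\}$,
$$a\asymp\eta\vee(mt^B)^{-1/3},\qquad v\asymp at^B .$$
As $\int_0^v\xi\le\omega_P(\eta)\le2av$, it follows that
$$\omega_P(\eta)\asymp m^{-2/3}(t^B)^{1/3}+\eta^2t^B .$$
By (4), $\omega_P(8\pi_1)\asymp\rho_mR_P^B$, and Theorem 3.1 gives the bound for $\hat t_1$.

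For large $m$ we have $\Delta_0\le\pi_1$, so $L(P,\pi_1)\ge\omega_P(0)/K$. Lemma 6.4 with $\theta=\pi_1/2$ and $\delta=0$ also gives
$$K\,L(P,\pi_1)\ge\int_{\{-\pi_1/2<\phi<0\}}|\phi|\asymp\pi_1^2t^B .$$
These two inequalities prove the lower bound.

We now treat $\hat t^H$. If $\beta<1$, then $m\widehat G(t^B)$ is binomial with mean of order $m^{1-\beta}$, while $2mt^B+(\log m)^2=o(m^{1-\beta})$. By Chernoff's bound, $\mathbb P(\hat t^H\ne\hat t_1)=O(m^{-2})$.

If $\beta=1$, selecting $\hat t_1$ requires $m\widehat G(k/(2m))\ge k$ for some integer $k>(\log m)^2$. This binomial variable has mean at most $k/2+1$. Chernoff's bound and a sum over $k$ give $\mathbb P(\hat t^H\ne\hat t^{\rm FDR}(1/r_m))=O(m^{-2})$.

In both cases the risk changes by $O(m^{-2})$, which is negligible at the stated rates. ∎

**Proof of Theorem 4.2.** First let $0<A<\infty$, and put $x=AC/B$. For fixed $y>0$, (4) and (7) give $G(yt^B)=\pi_1C+O(t^B)\sim\pi_1C$. Hence
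$$\frac{\alpha_mG(yt^B)}{yt^B}\to\frac xy,\qquad mG(yt^B)\asymp m^{1-\beta}.\tag{8}$$

If $y<x$, Chernoff's bound shows that $\widehat G(yt^B)\ge yt^B/\alpha_m$ with probability $1-O(m^{-2})$. On this event $\hat t^{\rm BH}(\alpha_m)\ge yt^B$.

Let $y>x$. Since $G(t)/t$ is nonincreasing, there is $q<1$ such that, for large $m$, $\alpha_mG(t)\le qt$ for all $t\ge yt^B$. The event $\hat t^{\rm BH}(\alpha_m)\ge yt^B$ requires $m\widehat G(\alpha_mk/m)\ge k$ for some integer $k\ge myt^B/\alpha_m\asymp m^{1-\beta}$. This binomial variable has mean at most $qk$. By Chernoff's bound and a sum over $k$, the event has probability $O(m^{-2})$.

Since $\alpha_m/m=o(t^B)$, the ratio $\hat t^{\rm FDR}(\alpha_m)/t^B$ lies in any fixed neighborhood of $x$ with probability $1-O(m^{-2})$. For deterministic thresholds, (2) and (7) give
$$\mathcal E_P^+(yt^B)/t^B\to\Lambda(y\vee1),\qquad \mathcal E_P^-(yt^B)/t^B\to\Lambda(y\wedge1).$$
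As $m^{-2}=o(t^B)$, Lemma 2.1 and the continuity of $\Lambda$ yield $\mathcal E_P(\hat t^{\rm FDR}(\alpha_m))/t^B\to\Lambda(x)$. With (4), this is (5).

The threshold is nondecreasing in the level. So for $A=0$ or $A=\infty$, Lemma 2.1 lets us compare with the level $A'/r_m$. Letting $A'\to A$ gives the infinite limit.

Suppose that (6) fails. Then there are levels $\alpha_m$ and a subsequence along which both normalized excess risks tend to 0 and $\alpha_mr_m$ tends to some $A\in[0,\infty]$. By (5), $AC=k(C)(\zeta\beta_j)^{-\gamma}$ for $j=1,2$. This is impossible because $\beta_1\ne\beta_2$.

Finally, by (8), the Bayesian FDR threshold divided by $t^B$ tends to $x$ when $0<A<\infty$. It is also nondecreasing in the level, so the same argument applies to it. ∎
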